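# A Complexity Trichotomy for a Generalized Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the generalized linear complementarity problem (GLCP) with a positive semi-definite matrix and a fixed positive number of noncomplementary variables, when the graph of the matrix ranges over a minor-closed class. If the class omits a comb, the problem is polynomial. If it contains all combs but omits a chain of triangles, the problem is quasi-polynomial, and is not polynomial unless the exponential time hypothesis fails. Otherwise it is NP-complete, even with one noncomplementary variable, one side constraint and a symmetric pentadiagonal matrix arbitrarily close to the identity.

**Key words.** Complementarity problems, computational complexity, parametric programming, graph minors.

## 1. Introduction

The subject of this paper is the following generalized linear complementarity problem (GLCP). Given rational data of total length $L$, decide whether there are vectors $u,z\in\mathbb R^n$, $y\in\mathbb R^m$ and $v\in\mathbb R^l$ with

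$$u=p+Mz+Ny,\qquad v=q+Rz+Sy,\qquad u^Tz=0,\qquad u,v,z,y\ge 0 .$$

We call $y$ the noncomplementary variables and $v\ge0$ the side constraints. Without them we have the linear complementarity problem $\mathrm{LCP}(M,r)$,

$$u=r+Mz,\qquad u,z\ge0,\qquad u^Tz=0, \tag{1}$$

for which we refer to [4]. Definite and semi-definite matrices need not be symmetric.

For positive semi-definite $M$, Júdice and Vicente [10] observed that the GLCP is polynomial if $m=0$ or $R=0$, and proved that it is NP-hard in general. Their reduction uses a skew-symmetric $M$ and an unbounded $m$. Sugishita and Carvalho [17] and Ketkov and Prokopyev [12] have since shown that bilevel linear programming is NP-complete with one upper-level variable. This gives hard instances with $m=1$, again with a skew-symmetric $M$. Li, Liu and You [14] obtain related hardness results for strictly convex quadratic programs with one parameter. On the positive side, the pure LCP is polynomial for tridiagonal P-matrices [5], and parametric LCPs admit output-sensitive algorithms [3].

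We determine which minor-closed sparsity patterns make the GLCP hard. The *graph* $G(M)$ has vertices $1,\dots,n$, and distinct $i,j$ are adjacent if $M_{ij}\ne0$ or $M_{ji}\neq0$. A *comb of order $k$* is a path on $k$ vertices with a pendant edge at each vertex. A *chain of $k$ triangles* consists of a path $x_0\dots x_k$ and further vertices $w_1,\dots,w_k$, with $w_i$ adjacent to $x_{i-1}$ and $x_i$.

Fix $m\ge1$, and let $M$ be positive semi-definite with $G(M)$ in a minor-closed class. We prove that the GLCP is

- polynomial, if the class omits a comb;
- quasi-polynomial but, under the exponential time hypothesis (ETH), not solvable in time $L^{o(\log L)}$, if the class contains all combs and omits a chain of triangles;
- NP-complete, if the class contains all chains of triangles.

The algorithms allow any number of side constraints. The lower bounds need only $m=l=1$ and a symmetric positive definite $M$, which in the last case can be pentadiagonal and arbitrarily close to $I$. To our knowledge, neither the classification nor this last strengthening of [10, Theorem 5] was known.

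Section 2 bounds the running time by a number of supports, and Section 3 estimates that number. Section 4 contains the lower bounds and the classification. Section 5 closes with some remarks.

## 2. Reduction to a List of Linear Programs

If $M$ is positive definite, then (1) has a unique solution [4], which can be computed in polynomial time [13]. Its *support* $\{i:z_i>0\}$ equals $\beta$ exactly when

$$z_\beta:=-M_{\beta\beta}^{-1}r_\beta>0,\qquad r_i+M_{i\beta}z_\beta\ge0\quad(i\notin\beta). \tag{2}$$

These are $n$ linear inequalities in $r$. The restriction of the solution to an index set $W$ solves the LCP with matrix $M_{WW}$ and vector $r_W+M_{WW^c}z_{W^c}$.

We also use the standard fact that $h$ affine functions on $\mathbb R^m$ have at most $(2h+1)^m$ sign vectors. For fixed $m$ these can be listed in polynomial time, with a rational point for each, by adding one function at a time and solving linear programs.

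DEFINITION 1. For a graph $G$, let $\Phi(G,m)$ be the largest number of supports that the solution of $\mathrm{LCP}(M,p+Ny)$ takes as $y$ ranges over $\mathbb R^m$. The maximum is over all $p$, all $N$ and all positive definite $M$ with $G(M)\subseteq G$.

Clearly $\Phi(G,m)$ does not decrease when $G$ or $m$ is enlarged.

PROPOSITION 1. *Let $G$ have $n$ vertices.*

(i) *$\Phi(G,m)\le2\Phi(G-i,m+1)$ for every vertex $i$.*

(ii) *If every component $D$ of $G$ has $\Phi(D,m)\le P$, then $\Phi(G,m)\le(2nP+1)^m$.*

(iii) *If $G$ is a path, then $\Phi(G,m)\le(4n^3+1)^m$.*

*Proof.* For (i), regard $z_i$ as a further parameter of the problem on $G-i$. For (ii), the supports of the components contribute at most $nP$ affine functions of $y$ through (2), and their signs determine the whole support.

In (iii), $M$ is tridiagonal, so $M_{\beta\beta}$ is block diagonal with one block for each maximal interval of $\beta$. The $i$-th function in (2) depends only on the interval containing $i$ or, if $i\notin\beta$, on the two possibly empty intervals next to $i$. Hence at most $2n^3$ functions occur over all $\beta$. □

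The next theorem also covers singular matrices, for which the solution of (1) need not be unique.

THEOREM 1. *For fixed $m$, the GLCP with a positive semi-definite matrix $M$ can be solved in time polynomial in $L$ and $\Phi(G(M),m)$.*

*Proof.* We first list all supports of a problem $\mathrm{LCP}(M',p'+Ny)$ with $M'$ positive definite and $G(M')=G(M)$. Start with an empty list. Form the functions (2) of the listed supports, choose a point $y$ for each of their sign vectors, solve the LCP at these points and add the supports found. Repeat until nothing is added, which takes at most $\Phi(G(M),m)+1$ rounds. At the end every $y$ has the same sign vector as a point whose support is listed. By (2) it has the same support, so the list is complete.

For an index set $\beta$, let $\mathrm{LP}(\beta)$ be the linear system obtained from the GLCP by replacing $u^Tz=0$ with $u_i=0$ for $i\in\beta$ and $z_i=0$ for $i\notin\beta$. A solvable GLCP has a solution $(u^*,v^*,z^*,y^*)$ that is a vertex of one of these systems. By Cramer's rule we can compute in advance an integer $\lambda$, polynomial in $L$, such that $\|z^*\|_2\le2^\lambda$ and all nonzero components of $u^*$ and $z^*$ are at least $2^{-\lambda}$.

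Put $t=2^{-\lambda-1}$ and $\varepsilon=4^{-\lambda}t^2$, and let $e_i$ be the $i$-th unit vector. Let $z^i(y)$ solve $\mathrm{LCP}(M+\varepsilon I,\;p+Ny-te_i)$, and set

$$\beta(y)=\{i: z^i_i(y)>t\}.$$

Let $(\bar u,\bar z)$ be the solution of the $i$-th problem at $y^*$, and let $d=\bar z-z^*$. Complementarity and semi-definiteness give

$$-\bar z_iu_i^*\ \ge\ d^T(\bar u-u^*)=d^TMd+\varepsilon d^T\bar z-td_i\ \ge\ -\tfrac{\varepsilon}{4}\|z^*\|_2^2-td_i .$$

Therefore

$$\bar z_iu^*_i+t(z_i^*-\bar z_i)\le t^2/4 .$$

If $z_i^*>0$, then $z_i^*\ge2t$ and so $\bar z_i>t$. If $u_i^*>0$, then $u_i^*\ge2t$ and $z_i^*=0$, so $\bar z_i<t$. Thus our solution satisfies $\mathrm{LP}(\beta(y^*))$.

Once the supports of the $n$ perturbed problems are listed, $\beta(y)$ is determined by the signs of at most $n(n+1)\Phi(G(M),m)$ known affine functions. We list all the sets $\beta(y)$ and test each system $\mathrm{LP}(\beta(y))$. □

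## 3. Matrices with Few Supports

In this section we bound $\Phi$, first when a comb is excluded and then when a chain of triangles is excluded. Logarithms are to base 2.

THEOREM 2. *For fixed $k$ and $m$, the number $\Phi(G,m)$ is polynomially bounded on the graphs that do not have the comb of order $k$ as a minor.*

*Proof.* By Proposition 1(ii) we may suppose that $G$ is connected. Take a depth-first search tree, and call a vertex *branching* if it has at least two children. A path from the root to a leaf has fewer than $k$ branching vertices, since otherwise it yields the comb. We use induction on the largest number of branching vertices on such a path, for all $m$ simultaneously.

Let $Q$ be the tree path from the root to the first branching vertex, or the whole tree if there is none. The components of $G-Q$ are spanned by the subtrees below $Q$, so the induction hypothesis applies to them.

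Let $E$ be the set of edges that meet $Q$ but are not edges of $Q$. We claim that $E$ contains no matching of size $k^2+k$. If $k$ edges of such a matching have an end outside $Q$, they yield the comb. Otherwise at least $k^2$ of them are chords of $Q$, which we regard as intervals. There are two cases.

- Some $k$ of the intervals are disjoint. Reroute $Q$ along these chords. Each chord skips a vertex, which serves as a tooth of the comb.
- Some $k-1$ vertices meet all the intervals. Then one vertex is interior to $k$ of them. The part of $Q$ before this vertex, with these $k$ chords, yields the comb.

This proves the claim. The ends of a maximal matching in $E$ therefore form a set $X$ of fewer than $2(k^2+k)$ vertices meeting every edge of $E$. Each component of $G-X$ is a subpath of $Q$ or a subgraph of a component of $G-Q$. Proposition 1 completes the induction. □

The main step towards the second bound is the following result. Counting sign vectors level by level, as in the last part of its proof, is a technique used by Mulmuley [15]. What makes it applicable here is the estimate of Step 1.

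PROPOSITION 2. *Let $G$ have $n$ vertices and an induced forest $F$. Suppose that every component $D$ of $G-F$ has at most one neighbor in $F$ and satisfies $\Phi(D,m+1)\le P$, where $P\ge1$. Then*

$$\Phi(G,m)\le(2nP)^{C\log 2n},$$

*where $C$ depends only on $m$.*

*Proof.* If $F$ is empty, use Proposition 1(ii). Otherwise, by adding edges, we may assume that $F$ is a tree and that each $D$ has exactly one neighbor in $F$. Fix $M$, $p$ and $N$.

Let $T$ be a subtree of $F$ that at most two edges of $F$ leave. Let $\hat T$ consist of $T$ and the components $D$ attached to it. Consider the LCP on $\hat T$ with vector $(p+Ny)_{\hat T}$, modified by adding, for each leaving edge, a real parameter at the end of that edge in $T$. Denote these parameters by $x$. Let $\mathcal L_T(y)$ be the set of supports that occur as $x$ varies.

*Step 1. We show that $|\mathcal L_T(y)|\le K:=(nP+1)^2$.*

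Fix $y$. We may assume that some edge leaves $T$. Let $Q$ be the path in $T$, possibly a single vertex, between the vertices at which the parameters act. Number its vertices consecutively. For $i\in T$, let $\pi(i)$ be the nearest vertex of $Q$.

Let $z,z'$ be the solutions for two values of $x$, and let $d=z-z'$. Complementarity gives $d_i(M_{\hat T\hat T}d)_i\le0$ except at the ends of $Q$. Suppose that $W\subseteq\hat T$ avoids these ends and that $d_W\ne0$. Summing over $W$ and using $d_W^TM_{WW}d_W>0$, we find $i\in W$ and $j\in\hat T\setminus W$ with $d_iM_{ij}d_j<0$. We then say that $j$ *drives* $i$. In that case $d_i$ and $d_j$ are nonzero, and the sign of $M_{ij}$ decides whether their signs agree. This has two consequences.

(a) If $i\in T$ and $d_i\neq0$, then $\operatorname{sign}d_{\pi(i)}=\epsilon_i\operatorname{sign}d_i$, where $\epsilon_i=\pm1$ does not depend on the two values of $x$.

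Indeed, for each edge on the path from $i$ to $\pi(i)$, take for $W$ the side of that edge containing $i$. The edge is the only one leaving $W$, so its end nearer to $Q$ drives its other end.

(b) If $i<j<k$ lie on $Q$ and $d_j\ne0$, then $\operatorname{sign}d_i=\sigma\operatorname{sign}d_j$ or $\operatorname{sign}d_k=\tau\operatorname{sign}d_j$, where $\sigma,\tau=\pm1$ do not depend on the two values of $x$.

Indeed, for $i<a\le j\le b<k$, take for $W$ the segment $[a,b]$ with everything attached to it off $Q$. Then $a-1$ drives $a$, or $b+1$ drives $b$. Hence the first alternative holds for all such $a$, or the second holds for all such $b$.

A *test* is a condition $z_i>\theta$ or $z_i\ge\theta$ with $i\in T$. If $D$ is attached to $i$, then the support on $D$ is a function of $z_i$. It takes at most $P$ values, each on an interval by (2). So at most $nP$ tests, including the tests $z_i>0$, determine the support on $\hat T$.

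Suppose that three tests, at vertices $i_1,i_2,i_3$, take all eight outcomes. Choose $z$ with any outcome and $z'$ with the opposite one. By (a), we can in this way prescribe the signs of $d$ at $\pi(i_1),\pi(i_2),\pi(i_3)$ independently. This is impossible if two of these vertices coincide, and it contradicts (b) if they are distinct.

Sauer's lemma [16] states that if no three of $t$ binary tests take all eight outcomes, then the tests have at most $1+t+\binom t2$ joint outcomes. This completes Step 1.

*Step 2. We decompose $F$.*

Starting from $F$ at level 0, remove a vertex $c$ from each current subtree $T$, and put the components of $T-c$ at the next level. If at most one edge leaves $T$, choose for $c$ a centroid of $T$. If two edges leave $T$, choose the vertex of $Q$ nearest to a centroid.

At most two edges leave each new subtree. In the first case every new subtree has at most half the vertices of $T$. In the second case each new subtree either has at most half the vertices or is left by only one edge. Hence there are at most $2\log 2n$ levels, each with at most $n$ subtrees.

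*Step 3. We count from the bottom up.*

Let $A_h$ be the number of different families $(\mathcal L_T(y))_{T\text{ at level }h}$ as $y$ ranges over $\mathbb R^m$. Below the last level we have $A_h=1$. Fix one family at level $h+1$, and let $Y$ be the set of points $y$ that produce it.

Let $T$ be at level $h$, with removed vertex $c$. The set $\hat T-c$ splits into the sets $\hat T'$, for the components $T'$ of $T-c$, and the components $D$ attached to $c$. On each of these sets the solution solves an LCP whose vector is affine in $(y,x,z_c)$. For $y\in Y$ its support lies in a fixed list with at most $K$ members. For $\hat T'$ this list is $\mathcal L_{T'}(y)$, and for $D$ it consists of the at most $P$ supports that occur as $(y,z_c)$ varies.

By (2), the support on $\hat T$ is therefore determined by the signs of at most $nK$ affine functions of $(y,x,z_c)$, one of which is $z_c$. Consequently

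$$\Big|\bigcup_{y\in Y}\mathcal L_T(y)\Big|\le K':=(2nK+1)^{m+3}.$$

For each $\beta$ in this union, the condition $\beta\in\mathcal L_T(y)$ results from (2) by eliminating at most two variables. Fourier–Motzkin elimination expresses it by at most $n^4$ strict or weak inequalities in $y$. Thus, on $Y$, the family at level $h$ is determined by the signs of at most $n^5K'$ affine functions. It follows that

$$A_h\le(2n^5K'+1)^mA_{h+1}.$$

No edge leaves $F$, so $A_0$ is the number of supports of the original problem. The bound follows from Step 2. □

DEFINITION 2. The empty graph has *height* 0. A graph $G$ has height at most $h+1$ if it has height at most $h$, or if one of the following holds.

(A) $G-i$ has height at most $h$ for some vertex $i$.

(B) $G$ has an induced forest $F$, possibly empty, such that each component of $G-F$ has height at most $h$ and at most one neighbor in $F$.

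An immediate induction shows that deleting vertices does not increase the height. We bound the height with the help of a theorem of Huynh, Joret, Micek, Seweryn and Wollan.

PROPOSITION 3 [8]. *For every $k$ there is a $c$ such that every graph without a $2\times k$ grid minor has a vertex coloring with $c$ colors in which each 2-connected subgraph has a color that appears exactly once.*

PROPOSITION 4. *For fixed $k$, the graphs that do not have the chain of $k$ triangles as a minor have bounded height.*

*Proof.* We begin with a gluing rule.

(∗) If an induced subgraph $H$ of $G$ has height at most $h$, and each component of $G-H$ has height at most $g$ and at most one neighbor in $H$, then $G$ has height at most $h+g+1$.

For $h=0$ this is (B) with $F$ empty. If $H$ arises by (A), delete the same vertex from $G$ and use induction on $h$. If $H$ arises by (B), use the same forest $F$ in $G$. A component of $G-F$ is then either a component of $G-H$, or a component of $H-F$ with components of $G-H$ attached to it. It has at most one neighbor in $F$ and, by induction, height at most $h+g$. This proves (∗).

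Contracting alternate rungs of the $2\times(2k+1)$ grid shows that it has the chain of $k$ triangles as a minor. So Proposition 3 applies, and we use induction on the number $c$ of colors. Let $h$ bound the height for $c-1$ colors, with $h=0$ when $c=1$. Deleting a uniquely colored vertex shows that each 2-connected block of $G$ has height at most $h+1$.

By (B) it suffices to treat a connected $G$. Choose a root. Define the *rank* as the largest number of 2-connected blocks in which a path starting at the root uses an edge. The rank is less than $k$, because each such block has a cycle through the first and last vertices of the path in it, and these cycles contract to a chain of triangles. We show by induction that a graph of rank $\rho$ has height at most $1+\rho(h+3)$. Rank 0 means that $G$ is a tree.

Let $F$ be the tree formed by the vertices that can be reached from the root along bridges. It is induced, and each component $D$ of $G-F$ has exactly one neighbor $i$ in $F$. The edges from $i$ to $D$ lie in a single 2-connected block $B$.

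Each component $D'$ of $D-B$ has exactly one neighbor $j$, which lies in $B-i$. The graph $D'+j$, rooted at $j$, is a union of blocks of $G$ and has rank at most $\rho-1$. By (∗), the height of $D$ is at most

$$(h+1)+\big(1+(\rho-1)(h+3)\big)+1=\rho(h+3).$$

An application of (B) finishes the proof. □

THEOREM 3. *Fix $k$ and $m$. If $G$ has $n$ vertices and does not have the chain of $k$ triangles as a minor, then $\Phi(G,m)\le2^{(\log 2n)^{O(1)}}$. If $G$ is a forest, then $\Phi(G,m)\le(2n)^{O(\log 2n)}$.*

*Proof.* By induction on $h$, Propositions 1(i) and 2 give $\log\Phi(G,m)\le C_{h,m}(\log2n)^{h+1}$ for graphs of height at most $h$. Now apply Proposition 4, and note that forests have height at most 1. □

## 4. Complexity of the GLCP

The GLCP belongs to NP, since one can guess $\beta$ and test $\mathrm{LP}(\beta)$. As in [10], our lower bounds start from the subset sum problem, which is NP-complete [11].

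- Given positive integers $a_1,\dots,a_\nu$ and $b$, decide whether some subset of the $a_i$ has sum $b$.

We describe each instance by a quadratic function $E(z;y)$ and take $p+Mz+Ny=\nabla_zE$. If the Hessian $M$ is positive definite, the solution of the LCP is the minimizer of $E$ over $z\ge0$. We write $h^+=\max(h,0)$ and $h^-=(-h)^+$.

The first construction folds the line repeatedly, as do those in [14, 17]. The removal of large constants by auxiliary variables also appears in [17].

THEOREM 4. *Let $0<\varepsilon<1$. Consider the GLCP with $m=l=1$ and a symmetric $M$ such that $\|M-I\|_\infty\le\varepsilon$.*

(i) *The problem is NP-complete when $M$ is pentadiagonal and $G(M)$ is a subgraph of a chain of triangles.*

(ii) *The problem is NP-complete when no edge of $G(M)$ lies on two cycles and all data belong to a finite set depending only on $\varepsilon$. In particular, it is strongly NP-complete.*

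*Proof.* Fix an integer $D\ge5/\varepsilon$, so that $D\geq6$, and let $\delta=1/D$. Take numbers $c_1,\dots,c_K\in(0,1)$ with

$$c_k\ge\sum_{j>k}c_j\qquad(k=1,\dots,K), \tag{3}$$

and put $\gamma_k=\delta^{3k-2}c_k$. The variables are, in this order, $x_0,g_1,t_1,f_1,x_1,\dots,g_K,t_K,f_K,x_K$. With the abbreviation $h_k=\delta(t_k-1)$, let

$$E_c=\tfrac12(x_0-y)^2+\sum_{k=1}^K\Big[\tfrac12(t_k-1-\delta x_{k-1}+\gamma_k)^2+\tfrac12(f_k-g_k-h_k)^2+f_kg_k+\tfrac12(x_k-2\delta f_k+\delta h_k)^2\Big].$$

The terms in $f_kg_k$ cancel. The nonzero off-diagonal entries of the Hessian are as follows.

| pair | $x_{k-1},t_k$ | $g_k,t_k$ | $t_k,f_k$ | $t_k,x_k$ | $f_k,x_k$ |
|---|---|---|---|---|---|
| entry | $-\delta$ | $\delta$ | $-\delta-2\delta^3$ | $\delta^2$ | $-2\delta$ |

The diagonal entries are $1+\delta^2$ at $x_k$ for $k<K$, $1+\delta^2+\delta^4$ at $t_k$, $1+4\delta^2$ at $f_k$, and 1 elsewhere. So the Hessian is pentadiagonal and within $4\delta$ of $I$ in the norm $\|\cdot\|_\infty$, and hence it is positive definite. Its graph lies in the chain with triangles $x_{k-1}g_kt_k$ and $t_kf_kx_k$.

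The function $E_c$ is nonnegative on the nonnegative orthant. For $y\ge0$ it vanishes at the nonnegative point

$$x_0=y,\quad t_k=1+\delta x_{k-1}-\gamma_k,\quad f_k=h_k^+,\quad g_k=h_k^-,\quad x_k=\delta|h_k| .$$

This point is therefore the solution of the LCP. Writing $x_k=\delta^{3k}\xi_k$, we obtain $\xi_0=y$ and $\xi_k=|\xi_{k-1}-c_k|$. By (3) and backward induction,

$$x_K=0\iff y=\sum_k\sigma_kc_k\ \text{ for some }\sigma\in\{\pm1\}^K\text{ with }\sigma_1=1. \tag{4}$$

Now put $K=\nu+1$, $d_1=\sum_ia_i-2b$ and $d_{k+1}=a_k$. The subset sum instance is solvable exactly when $\sum_k\sigma_kd_k=0$ for some sign vector with $\sigma_1=1$. Let $\eta$ be the largest power of $\delta$ with $\eta\sum_k|d_k|\le\delta^K/2$, and set

$$c_k=\delta^k,\qquad c_k'=\delta^k+\eta d_k .$$

Both sequences satisfy (3), because $\delta^k-\sum_{j>k}\delta^j\ge\frac45\delta^K$.

Take $E=E_c+E_{c'}$, on disjoint sets of variables $z$ and with a common $y$. Impose the single side constraint $-x_K-x_K'\ge0$. By (4), this GLCP is solvable exactly when

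$$\sum_k(\sigma_k-\sigma'_k)\delta^k=\eta\sum_k\sigma'_kd_k$$

for two sign vectors with first component 1. The right side has absolute value at most $\delta^K/2$. The left side has absolute value at least $\frac85\delta^K$ unless $\sigma=\sigma'$. So the equation holds exactly when $\sigma=\sigma'$ and $\sum_k\sigma_kd_k=0$. This proves (i).

For (ii), each $\gamma_k$ has an expansion $\sum_{j=1}^J\kappa_{kj}\delta^j$ of polynomial length, with digits in $\{0,\dots,D-1\}$. In both halves of $E$, introduce variables $\omega_{k1},\dots,\omega_{kJ}$, replace $\gamma_k$ by $\delta\omega_{k1}$, and add

$$\tfrac12\sum_{j=1}^J(\omega_{kj}-\delta\omega_{k,j+1}-\kappa_{kj})^2,\qquad\text{where }\omega_{k,J+1}=0 .$$

The minimum is still zero, and at the minimizer $\delta\omega_{k1}=\gamma_k$. The graph gains the triangles $x_{k-1}t_k\omega_{k1}$ and pendant paths, so no edge lies on two cycles. The Hessian is within $5\delta$ of $I$, and all data belong to a finite set determined by $D$. □

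We turn to combs. A *caterpillar* is a path with pendant edges attached to it. Every disjoint union of caterpillars is a minor of a comb.

For $s\ge1$ let $\varphi_s(h)=sh^+-h^-$. A *program* is a sequence of instructions

$$x\leftarrow\varphi_s(\alpha x+\beta y+\gamma)$$

with rational coefficients, acting on one real register that starts at 0. Its *output* is the final value of the register, regarded as a function of $y$. We encode each instruction by a Fenchel–Young gap, as is done for neural networks in [6].

PROPOSITION 5. *Given programs with outputs $\Theta_1,\dots,\Theta_r$ and rationals $\lambda_0,\dots,\lambda_r$, one can construct in polynomial time a GLCP with the following properties. It has $m=l=1$, its matrix $M$ is symmetric positive definite, $G(M)$ is a disjoint union of caterpillars, and it is solvable exactly when $\lambda_0+\sum_i\lambda_i\Theta_i(y)^+\ge0$ for some $y\ge0$.*

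*Proof.* Consider one program, and append the instruction $x\leftarrow\varphi_2(x)$. Let $x_t$ be the register after instruction $t$. For $\delta>0$ the scaled values $w_t=\delta^tx_t$ satisfy $w_t=\varphi_{s_t}(h_t)$, where $w_0=0$ and

$$h_t=\delta\alpha_tw_{t-1}+\delta^t(\beta_ty+\gamma_t).$$

Regard the $w_t$ as variables. Let $E$ be the sum over all instructions of

$$\tfrac12w^2-hw+\tfrac s2h^2+\big(1-\tfrac1s\big)\big(\tfrac12f^2-fw\big)+(s-1)\big(\tfrac12g^2+gh\big),$$

where all symbols carry the index $t$. The new variables $f,g\ge0$ are omitted when $s=1$. The minimum of this expression over $f,g\geq0$ is attained at $f=w^+$, $g=h^-$, and equals

$$\tfrac12(w^--h^-)^2+\tfrac1{2s}(w^+-sh^+)^2+h^+w^-+h^-w^+ .$$

This is nonnegative, and vanishes exactly when $w=\varphi_s(h)$. So the minimizer of $E$ reproduces the program, and its last variable $f$ is a known positive multiple of $\Theta(y)^+$.

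The Hessian couples only $w_t$ with $w_{t-1}$, $f_t$ with $w_t$, and $g_t$ with $w_{t-1}$. For $\delta=0$ it is block diagonal, with positive definite blocks of order at most 2. Their eigenvalues are at least $2^{-\mathrm{poly}}$, so the Hessian remains positive definite for a suitable $\delta=2^{-\mathrm{poly}}$.

Choose $\Gamma=2^{\mathrm{poly}}$ such that the minimizer satisfies $|w_t|\le\Gamma(1+y)$ for all $y\ge0$. Take $w_t+\Gamma(1+y)$, $f_t$ and $g_t$ as the components of $z$. The minimizer is then nonnegative and solves the LCP. Finally, add the functions $E$ of all the programs and use the required inequality as the side constraint. □

Every increasing, continuous, piecewise affine map with rational data and $B$ breakpoints can be applied to the register by $O(B+1)$ instructions. Indeed, the breakpoints can be introduced from left to right. A change of slope at $\theta$ by the factor $s$ is the map $\theta+\varphi_s(x-\theta)$ if $s\ge1$, and $\theta-s\varphi_{1/s}(\theta-x)$ if $s<1$.

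The next proof undoes a computation after using its result, in the manner of reversible computing [1]. Growth of order $n^{\Theta(\log n)}$ is known for the number of breakpoints of parametric shortest paths [2, 7].

THEOREM 5. *Unless the ETH fails, the GLCP cannot be solved in time $L^{o(\log L)}$, even when $m=l=1$, $M$ is symmetric positive definite and $G(M)$ is a disjoint union of caterpillars.*

*Proof.* The ETH and the sparsification lemma [9] exclude algorithms for 3-SAT that are subexponential in the number of variables and clauses. By the standard reduction, subset sum with $\nu$ integers of $O(\nu)$ bits then has no algorithm with running time $2^{o(\nu)}$.

Split the integers into $k=\lceil\sqrt\nu\,\rceil$ groups of at most $k$ members, and put $B=2^k$. Let $\tau_j(0),\dots,\tau_j(B-1)$ list the subset sums of group $j$, with repetitions if necessary. We must decide whether $\sum_j\tau_j(d_j)=b$ for some $d_1,\dots,d_k\in\{0,\dots,B-1\}$.

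Put $C=4B$ and $V=\bigcup_{d=0}^{B-1}[d-\frac14,d+\frac14]$. Let $\rho_1=y$. If $\rho_j\in V$, let $d_j$ be the nearest integer to $\rho_j$ and put $\rho_{j+1}=C(\rho_j-d_j)$. Thus

$$\rho_j=C^{j-1}y-\sum_{i<j}C^{j-i}d_i .$$

We say that $y$ *has $j$ digits* if $\rho_1,\dots,\rho_j\in V$. Every sequence $d_1,\dots,d_k$ occurs, namely for $y=\sum_jd_jC^{1-j}$.

Let $j\le k$, let $\Gamma\ge1$, and let $\tau$ be a table on $\{0,\dots,B-1\}$ with $|\tau|\le\Gamma$. We construct a sequence of instructions that replaces $x$ by $x+\tau(d_j)$ whenever $|x|\le\Gamma$ and $y$ has $j$ digits.

Put $\epsilon=1/(16\Gamma)$. Let $\psi(h)=h+\epsilon\tau(d)$ for $|h-d|\le\frac38$ and $d=0,\dots,B-1$. Extend $\psi$ by linear interpolation between these intervals and with slope 1 beyond them. All its slopes lie in $[\frac12,\frac32]$, so it is increasing. The sequence is as follows.

1. Set $x\leftarrow\epsilon x+C^{j-1}y$.
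2. For each $i<j$, subtract $C^{j-i}d_i$ by a recursive call.
3. Set $x\leftarrow\psi(x)$.
4. For each $i<j$, add $C^{j-i}d_i$ by a recursive call.
5. Set $x\leftarrow(x-C^{j-1}y)/\epsilon$.

If the initial value is $x_0$, then after Step 2 the register holds $\rho_j+\epsilon x_0$, which is within $\frac38$ of $d_j$. So Step 3 adds exactly $\epsilon\tau(d_j)$, and the final value is $x_0+\tau(d_j)$.

Since $0\le y\le B$, the register and the tables in Steps 2 and 4 are bounded by $C^k$. All recursive calls can therefore use $\Gamma=C^k$. The lengths $\ell_j$ of the sequences satisfy $\ell_j\le2\sum_{i<j}\ell_i+O(B)$, whence $\ell_j=O(3^jB)$.

From these sequences we obtain programs of size $2^{O(k)}$ with outputs $\Theta_0,\dots,\Theta_k$ such that

- for $j\geq1$, $\Theta_j(y)=\rho_j$ whenever $y$ has $j-1$ digits;
- $\Theta_0(y)=\sum_j\tau_j(d_j)-b$ whenever $y$ has $k$ digits.

Consider the inequality

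$$|\Theta_0(y)|+\sum_{j=1}^k\operatorname{dist}(\Theta_j(y),V)\le0. \tag{5}$$

By induction on $j$, it holds exactly when $y$ has $k$ digits and these digits solve the subset sum instance. Each summand is a constant plus a linear combination of $O(B)$ terms $(\pm(\Theta_j-\theta))^+$. Proposition 5 therefore turns (5) into a GLCP of length $L=2^{O(k)}$. An algorithm with running time $L^{o(\log L)}$ would solve subset sum in time $2^{o(k^2)}=2^{o(\nu)}$. □

Every comb is a subgraph of a chain of triangles, so exactly one of the three cases below applies to a given class.

THEOREM 6. *Fix $m\ge1$ and a minor-closed class $\mathcal G$ of graphs. Consider the GLCP with $M$ positive semi-definite, $G(M)\in\mathcal G$ and $l$ arbitrary.*

(i) *If $\mathcal G$ omits a comb, the problem is solvable in polynomial time.*

(ii) *If $\mathcal G$ contains all combs and omits a chain of triangles, the problem is solvable in time $2^{(\log L)^{O(1)}}$, and in time $L^{O(\log L)}$ if $\mathcal G$ consists of forests. It is not solvable in time $L^{o(\log L)}$ unless the ETH fails.*

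(iii) *If $\mathcal G$ contains all chains of triangles, the problem is NP-complete.*

*The lower bounds hold already for $l=1$ and symmetric positive definite $M$.*

*Proof.* The upper bounds follow from Theorems 1, 2 and 3. The lower bounds follow from Theorems 4(i) and 5, after adding $m-1$ unused variables. □

## 5. Concluding Remarks

We have replaced the NP-hardness theorem of [10] by a classification over all minor-closed sparsity patterns. For positive semi-definite $M$ and fixed $m\ge1$, the GLCP is polynomial for tridiagonal matrices, even when a bounded number of dense rows and columns is added, and NP-complete for pentadiagonal ones. On forests, the bound $L^{O(\log L)}$ is optimal under the ETH. The values $m=l=1$ in the lower bounds are the least possible, since the cases $m=0$ and $l=0$ are polynomial [10].

Two questions remain open. We do not know the exact power of $\log L$ in Theorem 6(ii) for classes other than forests. We have also proved strong NP-completeness only for the larger family of graphs in Theorem 4(ii), and not for chains of triangles themselves.
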